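# Limits of Universal Sinkhorn Initializations

Claude

*Autonomous unpublished manuscript*

## Abstract

Predicted dual potentials can shorten the Sinkhorn algorithm considerably, and UNOT (Geuter et al., 2025) aims to supply them for all inputs with one network. We bound how large such a universal speedup can be. Our model is any continuous network whose pixels communicate through $B$ global sums, which includes Fourier Neural Operators with arbitrary weights. The cost is $|x-y|^p$, $p\in\{1,2\}$, on a grid in $[0,1]^d$, $d\ge2$, and the algorithm stops at marginal violation $\delta\lesssim\log^{-2}B$. Assume, up to logarithmic factors, that the grid has at least $B$ points and that the regularization $\epsilon$ is at most $B^{-p/d}$. We show that every such network has an input on which Sinkhorn needs
$$\Omega\Big(\frac{1}{\epsilon\delta\,\log^pB}\,\min\Big\{1,\frac{B^{-p/d}}{\delta}\Big\}\Big)$$
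iterations. If $p=1$ or $d=2$, this is attained up to powers of $\log B$, so the best worst-case speedup is $\max\{1,\delta B^{p/d}\}$ up to such factors. In the same range of grids and regularizations, the worst-case error of the predicted potential is $\Omega(\log^{-p}B)$.

## 1 Introduction

Many applications of optimal transport (OT) solve the entropic problem
$$\mathrm{OT}_\epsilon(\mu,\nu)=\min_{\Pi\in\Pi(\mu,\nu)}\ \langle c,\Pi\rangle+\epsilon\,\mathrm{KL}(\Pi\,\|\,\mu\otimes\nu)\tag{1}$$
for one cost $c$ and many pairs of measures. Here $\Pi(\mu,\nu)$ is the set of couplings of $\mu$ and $\nu$. The standard solver is the Sinkhorn algorithm (Cuturi, 2013), which fits the marginals to within $\delta$ in $O(1/(\epsilon\delta))$ iterations (Dvurechensky et al., 2018).

One way to save iterations is to start from a predicted solution (Thornton & Cuturi, 2023; Amos et al., 2023). Geuter et al. (2025) proposed making this prediction *universal*. Their network, UNOT, is a Fourier Neural Operator (FNO) that accepts measures of any resolution and is trained against an adversary that searches for difficult inputs. They report speedups of up to $7.4\times$, and they observe that accuracy drops at resolutions well above those seen in training.

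We ask what speedup a perfectly trained network of this kind could guarantee. An FNO passes information between pixels only through a fixed number of Fourier coefficients. We show that this alone limits the speedup, whatever the pointwise layers compute.

An inaccurate prediction does not by itself imply slow convergence, because Sinkhorn repairs some errors quickly and the stopping rule overlooks others. The main task is therefore to construct an error that the network cannot avoid, that the stopping rule detects, and that Sinkhorn repairs slowly from every starting point.

**Contributions.** For the costs $|x-y|^p$, $p\in\{1,2\}$, on sufficiently fine grids and with sufficiently small $\epsilon$ and $\delta$ (condition (H) below), we:

- prove a lower bound on the number of Sinkhorn iterations after any continuous initializer with $B$ global features (Theorem 2);
- match it up to powers of $\log B$ if $p=1$ or $d=2$, which covers both planar settings of UNOT (Theorem 3);
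- deduce that the worst-case speedup is at most $O(\log^pB)$ once $\delta\le B^{-p/d}$ (Corollary 4);
- show that the worst-case error of the predicted potential decays no faster than $\log^{-p}B$ (Theorem 5).

## 2 Background

**Notation.** Fix $d\ge2$, $p\in\{1,2\}$ and $c(x,y)=|x-y|^p$. An *input* is a pair $(\mu,\nu)$ of probability vectors on $\mathcal X_n=\{0,\frac1n,\dots,\frac{n-1}n\}^d$. Constants $C$ and those implicit in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on $d$. We write $\operatorname{osc}f=\max f-\min f$, $\mathbf e_i$ for the coordinate vectors, $\mathbf 1$ for their sum, and $1_z$ for the unit mass at $z$.

### 2.1 The Sinkhorn Algorithm

Let $K=e^{-c/\epsilon}$. From a positive vector $v^0$, the algorithm computes
$$u^l=\mu/Kv^{l-1},\qquad v^l=\nu/K^\top u^l,\qquad \Pi_l=\operatorname{diag}(u^l)K\operatorname{diag}(v^l)$$
for $l\ge1$, with entrywise division. The plan $\Pi_l$ has second marginal $\nu$. Call its first marginal $\mu_l$. The *marginal violation* is $V_l=\frac12\|\mu_l-\mu\|_1$, and we use the usual rule of stopping when $V_l\le\delta$.

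Given a prediction $S(\mu,\nu)\in\mathbb R^{\mathcal X_n}$, set $v^0=e^{S(\mu,\nu)/\epsilon}$ and
$$T_S(\mu,\nu)=\min\{l\ge1:V_l\le\delta\}.$$
The default initialization is $S=0$.

### 2.2 Initializers with Global Features

**Definition 1.** An *initializer with $B$ features* is a map $S$ of the form
$$a_j=\sum_{x\in\mathcal X_n}\psi_j\big(x,\mu(x),\nu(x),a_1,\dots,a_{j-1}\big),\qquad j=1,\dots,B,$$
$$S(\mu,\nu)(y)=\psi_{B+1}\big(y,\mu(y),\nu(y),a_1,\dots,a_B\big),$$
where the $\psi_j$ are continuous real-valued functions. They may depend on $n$, $\epsilon$ and $\delta$.

Consider an FNO with $L$ Fourier layers, $w$ channels, $M$ retained modes, continuous activations, and pointwise lifting, bypass and projection layers. Its state at a pixel depends only on that pixel's position and data and on the Fourier coefficients computed so far. It is therefore an initializer with $B=2LwM$ features. This remains true if a nonlinear network acts on the coefficients, as in UNOT.

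A multilayer perceptron whose first hidden layer has width $B$ is another example. So is any continuous function of the two measures downsampled to $B/2$ cells each.

## 3 Limits of Universal Initializations

We assume that $B\ge2$ and
$$n\ge C_0B^{1/d}\log B,\qquad 0<\delta\le\frac{\kappa_0}{\log^2B},\qquad 0<\epsilon\le\frac{\kappa_0\,B^{-p/d}}{\log^pB\,\log(B/\delta)},\tag{H}$$
where $C_0$ is sufficiently large and $\kappa_0$ sufficiently small, depending only on $d$. Some condition on $n$ is needed, since $2n^d$ features can record the entire input. The hard inputs are constructed in Appendix A, and the results of this section are proved in Appendix B.

### 3.1 A Lower Bound on the Number of Iterations

**Theorem 2.** *Assume (H). For every initializer $S$ with $B$ features there are strictly positive $\mu,\nu$ with*
$$T_S(\mu,\nu)\gtrsim\frac1{\epsilon\delta\,\log^pB}\,\min\Big\{1,\frac{B^{-p/d}}{\delta}\Big\}.$$

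The hard input consists of two heavy points $y_-,y_+$ joined by a series-parallel circuit that can carry mass of order $\delta$. The circuit contains $N\asymp B$ *switches*. Each stores one sign in $\mu$ and one in $\nu$, at different pixels. It shifts the potential by $\pm\eta$ according to the product of these signs, where $\eta$ is about $B^{-p/d}\log^{-p}B$. Every path through the circuit meets $m\asymp\min\{1/\delta,B^{p/d}\}$ switches.

The proof has three steps.

1. If nearly all products agree, then violation at most $\delta$ forces a potential difference near $\pm m\eta$ between $y_-$ and $y_+$.
2. A Borsuk–Ulam argument gives two inputs with opposite products and identical features.
3. On any run that stops early, the potential difference changes by only $O(\epsilon\delta)$ per iteration. We prove this by induction *backwards* from the stopping time, so no assumption on the prediction is needed.

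One of the two runs must therefore take $\Omega(m\eta/(\epsilon\delta))$ iterations.

### 3.2 The Optimal Speedup

**Theorem 3.** *Let $B\ge2$ and $\epsilon,\delta\in(0,\frac12]$. If $p=1$ or $d=2$, then for every $n$ there is an initializer $S$ with $B$ features such that, for all inputs,*
$$T_S(\mu,\nu)\lesssim\min\Big\{\frac1{\epsilon\delta},\ \frac{B^{-p/d}\log^{2p-2}B+\epsilon\log(1/\epsilon)}{\epsilon\delta^2}\Big\}.$$

This follows from the standard analysis of Sinkhorn and a suitable choice of features. It shows that Theorem 2 is nearly sharp. To express this as a speedup, let
$$\Sigma_B=\frac{\sup_{\mu,\nu}T_0(\mu,\nu)}{\inf_S\sup_{\mu,\nu}T_S(\mu,\nu)},$$
where $S$ ranges over initializers with $B$ features.

**Corollary 4.** *Under (H),*
$$\Sigma_B\lesssim\log^pB\cdot\max\{1,\delta B^{p/d}\}.$$
*If also $p=1$ or $d=2$, then $\Sigma_B\gtrsim\max\{1,\delta B^{p/d}\log^{2-2p}B\}$.*

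For images, the optimal speedup is thus $\max\{1,\delta B\}$ for the squared distance and $\max\{1,\delta\sqrt B\}$ for the distance, up to powers of $\log B$.

### 3.3 Accuracy of Predicted Potentials

UNOT is trained to predict $g=\epsilon\log v$, where $v$ is an optimal scaling vector. This potential is defined on $\operatorname{supp}\nu$ up to an additive constant.

**Theorem 5.** *Let $B\ge2$, $n\ge C_0B^{1/d}\log B$ and $0<\epsilon\le\kappa B^{-p/d}\log^{-p-1}B$, with $\kappa=\kappa(d)$ sufficiently small. Every initializer with $B$ features has an input with*
$$\min_{a\in\mathbb R}\sum_{y\in\operatorname{supp}\nu}\nu(y)\,\big|S(\mu,\nu)(y)-g(y)-a\big|\gtrsim\frac1{\log^pB}.$$

Guaranteeing a small error $\alpha$ at all resolutions and regularizations therefore takes $\exp(\Omega(\alpha^{-1/p}))$ features.

## 4 Related Work

**Initializing Sinkhorn.** Thornton & Cuturi (2023) use closed-form solutions of simpler problems. Amos et al. (2023), Geuter et al. (2025) and Truong & Nguyen (2026) learn the prediction. The speedups in these works are measured empirically. For combinatorial matching, Dinitz et al. (2021) bound the running time from above by the error of predicted duals. We know of no earlier lower bound on Sinkhorn's iteration count in terms of the size of a learned initializer.

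**Convergence of Sinkhorn.** Altschuler et al. (2017) bound the iteration count by the initial dual gap, and Dvurechensky et al. (2018) obtain the $1/(\epsilon\delta)$ bound. Theorem 3 uses both arguments. He (2026a,b) gives refined bounds and explicit matrices on which the iteration is slow from a prescribed start.

The closest lower bound is due to Wang (2026). On a fixed finite problem, as $\epsilon\to0$, order $1/\epsilon$ iterations are needed unless the first step already solves the unregularized dual. Theorem 2 lets the start depend on the input and determines the dependence on $B$ and $\delta$.

**Lower Bounds for Neural Operators.** Lanthaler et al. (2023) show that global averages and pointwise nonlinearities suffice for universal approximation, which motivates Definition 1. Lanthaler & Stuart (2023) prove parameter lower bounds for worst-case operators of a given smoothness. Our bounds concern one explicit operator and allow any number of pointwise parameters.

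**Techniques.** Using Borsuk–Ulam against continuous encoders is classical (DeVore et al., 1989). Combining the halves of two inputs with equal transcripts is the fooling argument of communication complexity (Yao, 1979). Our nested circuit follows the idea of Whitney (1935), in which many small increments add up along a curve through a Cantor-like set; see also Besicovitch & Schoenberg (1961). Lemma B.3 adapts the approximation of convex bodies by Dudley (1974). Lemma B.5 uses adaptive dyadic partitions in the manner of Birman & Solomyak (1967).

## 5 Discussion

Under (H), the number of global features and the tolerance limit the speedup of a universal initialization. For $p=1$ or $d=2$ they determine it up to logarithms. More training and larger pointwise layers cannot overcome this limit.

The bounds are asymptotic and worst-case, and they concern marginal violation rather than error in the transport cost. They do not conflict with the measurements of Geuter et al. (2025), whose architecture has more features than its largest training inputs have entries. They apply when the resolution grows and the regularization shrinks while the architecture stays fixed.

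For $p=2$, $d\ge3$ and $\delta\gg B^{-2/d}$, we prove only the lower bound. We do not treat the sphere, randomized initializers or average-case performance.

## Appendix A: The Hard Inputs

### A.1 The Circuit

**Lemma A.1.** *Let $J\ge1$ and $0\le I\le J$ be integers, and put $N=2^{dJ}$, $m=2^{pI}$. There is a directed graph on $O(N)$ points of $\mathbb Z^d$, contained in a box with sides $O(J2^J)$. It carries a unit flow $\phi$ from the least corner of the box (the source) to the greatest corner (the sink), and a height function $\lambda$ on its vertices, with the following properties.*

- *(a) There are $N$ disjoint **switches**: paths $z\to z+\mathbf e_1\to z+2\mathbf e_1$ in the interior of the box whose middle vertex meets no other edge. Switch edges carry flow $m/N$, all edges carry at least $m/N$, and $\sum_e\phi_e\lesssim m+J^2$.*
- *(b) The height is $0$ at the source and $m$ at the sink. It increases by $\frac12$ along switch edges and is constant along all other edges.*
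- *(c) $|\lambda(z)-\lambda(z')|\le|z-z'|^p$ for all vertices $z,z'$.*
- *(d) If $x$ is the midpoint of an edge $zz'$ and $z''$ is any other vertex, then $|x-z''|\ge\sqrt2\,|x-z|$.*

*Proof.* **Construction.** The block of round $0$ is a monotone lattice path across $[0,2]^d$ that begins with the switch $0\to\mathbf e_1\to2\mathbf e_1$. Round $j=1,\dots,J$ uses the lattice $\ell\mathbb Z^d$ with $\ell=2^j$ and has stages $i=1,\dots,d$.

At stage $i$, translate the current block so that its box is $Q=\prod_k[0,q_k]$. Put a copy in $Q'=Q+(q_i+2\ell)\mathbf e_i$. The new box $Q^+$ is the bounding box of $Q\cup Q'$, enlarged by $\ell$ on every side. Fix $k\ne i$, and call the faces $x_k=-\ell$ and $x_k=q_k+\ell$ of $Q^+$ the floor and the ceiling. The old sources are one lattice step above the floor, and the old sinks are one step below the ceiling. We join the copies in one of two ways.

- *Parallel.* Join the new source to both old sources by a tree in the floor and two upward steps. Join both old sinks to the new sink through the ceiling in the same way. Send half of the flow through each copy.
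- *Series.* Join the new source to the source of $Q$ through the floor, and the sink of $Q'$ to the new sink through the ceiling. From the sink of $Q$, step into the hyperplane $x_i=q_i+\ell$, move within it to $(q_i+\ell)\mathbf e_i$, and step to the source of $Q'$. Raise the heights in $Q'$ by the height of the sink of $Q$.

All new paths and trees are shortest possible in $\ell\mathbb Z^d$, and the height is constant on each. They are pairwise disjoint, and their new vertices lie outside $Q\cup Q'$. Use series connections in the first $p$ stages of rounds $1,\dots,I$ and parallel connections otherwise.

**Size.** During round $j$, every side is doubled once and is otherwise increased by multiples of $2\ell$ that total $O(\ell)$. By induction, the sides are multiples of $2^j$ throughout round $j$, as the construction requires, and they are $O(j2^j)$. Each connection thus adds $O(j)$ vertices and edges. The total number of vertices is $O(N+\sum_j j2^{d(J-j)})=O(N)$.

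A round $j\le I$ multiplies $\sum_e\phi_e$ by $2^p$ and adds $O(j)$. A later round only adds $O(j)$. There are $\log_2m$ series stages and $\log_2(N/m)$ parallel stages. This proves (a) and (b).

**Separation.** If the smallest block containing two distinct vertices was formed in round $j$, they are at least $2^j$ apart. Their heights differ by at most $2^{pj}$, which gives (c).

For edges of round $0$, (d) holds because all vertices are integer points. Consider an edge of length $\ell$ added when $Q^+$ was formed. Its midpoint $x$ is at distance at least $\ell$ from all other new vertices and from all vertices outside this block. It is also at distance at least $\ell$ from $Q$, unless an endpoint $z$ is the source or sink of $Q$. In that case every other vertex $z''\in Q$ satisfies $\langle z''-z,x-z\rangle\le0$. The preceding paragraph also gives $|z''-z|\ge\ell/2$, since $z$ was created together with $Q$. Hence $|x-z''|^2\ge\ell^2/2$. The same argument applies to $Q'$. ∎

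### A.2 From the Circuit to Measures

**Parameters.** Assume (H), and put $\zeta=1/50$ and $\theta=2\delta$. We use small constants $\xi,r\le1/100$, with $1/\xi$ an even integer, and a large constant $C_1$. They depend only on $d$ and are fixed in Lemmas A.2, B.2 and B.4, in that order. The constants in (H) are chosen last.

Let $J$ be the least integer above a sufficiently large constant for which $N=2^{dJ}\ge4B/\zeta$. Let $m=2^{pI}$ be as large as possible subject to $I\le J$ and $m\le\kappa_1/\delta$, for a small constant $\kappa_1$. Put $\Lambda=2+\sum_e\phi_e$. By (H) and Lemma A.1(a), these choices give
$$N\asymp B,\quad J\asymp\log B,\quad m\asymp\min\{B^{p/d},1/\delta\},\quad m\ge C_1J^2,\quad\Lambda\lesssim m,\quad2\theta\Lambda\le\tfrac14.$$

Scale the circuit by the largest multiple $h$ of $1/(\xi n)$ for which its box has diameter at most $r$. By (H), $h\gtrsim1/(J2^J)$. Define
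$$\eta=(h^2/4+4\xi^2h^2)^{p/2}-(h/2)^p\in[\xi^2h^p,4\xi^2h^p],\qquad R=m\eta.$$
Lemma A.1(c), applied to the source and sink, gives $mh^p\le r^p$. Therefore
$$\frac1{\log^pB}\min\Big\{1,\frac{B^{-p/d}}\delta\Big\}\lesssim R\le r.\tag{2}$$
By decreasing $\kappa_0$, we can also ensure that
$$\theta\quad\text{and}\quad\frac{\epsilon\log(N/\theta)}{\eta}\quad\text{are smaller than any required constant.}\tag{3}$$

**Placement.** Put the source $o$ at a grid point of $[\frac25,\frac12]^d$, and let $o'$ be the sink. Choose $\beta\in[\frac15,\frac14]\cap\frac2n\mathbb Z$. Add the vertices $y_-=o-\beta\mathbf 1$ and $y_+=o'+\beta\mathbf 1$, with heights $0$ and $m$. Add the *bridges* $y_-\to o$ and $o'\to y_+$, each with flow $1$. The flows now sum to $\Lambda$. Moving $o$ to $y_-$ or $o'$ to $y_+$ only increases distances to other vertices, so all vertices satisfy
$$h^p|\lambda(z)-\lambda(z')|\le|z-z'|^p.\tag{4}$$

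**Masses.** For every edge $e$, give $\mu$ mass $2\theta\phi_e$ at its midpoint and give $\nu$ mass $\theta\phi_e$ at each endpoint. Give both measures additional *ballast* of mass $(1-2\theta\Lambda)/3\ge\frac14$ at each of $y_-,o,y_+$.

We now perturb the switches, using parameters $s,t\in[-1,1]^N$. Let switch $j$ have vertices $z^0,z^1,z^2$ and edge midpoints $x^1,x^2$, and put $w=\xi h\mathbf e_2$.

- For $\alpha=\pm1$, move the fraction $\frac12(1+(1-\zeta)\alpha s_j)$ of the $\mu$-mass at $x^1$ to $x^1-\alpha w$. Move the same fraction of the mass at $x^2$ to $x^2+\alpha w$.
- For $\tau=\pm1$, move the fraction $\frac12(1+\tau t_j)$ of the $\nu$-mass at $z^1$ to $z^1+\tau w$.

This defines probability vectors $\mu^s,\nu^t$ on $\mathcal X_n$. We call the points of $\operatorname{supp}\mu^s$ *atoms* and those of $Y=\operatorname{supp}\nu^t$ *sites*. By Lemma A.1(d), the atoms listed above are distinct points. Each has mass at least $\zeta\theta/N$, and $|Y|\lesssim N$. The *neighbors* of an edge atom are the sites arising from the endpoints of its edge, of which there are at most three. The only neighbor of a ballast atom is the site at the same point.

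For $\sigma=\pm1$, a *hard input of sign $\sigma$* is a pair $(\mu^{\sigma t},\nu^t)$ for which at most $\zeta N$ coordinates of $t$ lie in $(-1,1)$.

### A.3 A Reference Potential

Put $\bar c=(h/2)^p+\eta/2$ and $c_*=(h^2/4+\xi^2h^2)^{p/2}$, so that $|\bar c-c_*|\le\eta/2$. Consider a hard input of sign $\sigma$. At a site arising from a vertex $z$, let $G=\sigma\eta\lambda(z)$, and add $\bar c-c_*$ if $z$ is the middle vertex of a switch. Thus
$$G(y_-)=G(o)=0,\qquad G(y_+)=\sigma R.$$
The *slack* between an atom $x$ and a site $y$ is
$$\rho(x,y)=c(x,y)-G(y)-\min_{y'\in Y}[c(x,y')-G(y')].$$

**Lemma A.2.** *For a hard input, the slack between non-neighbors is at least $\gamma=h^p/(32d)$, and the slack between neighbors is at most $\eta$. The atoms that have a neighbor with positive slack have total mass at most $6\zeta\theta m$.*

*Proof.* Let $x$ be an atom and $y$ a neighbor. Let $y''$ be a non-neighboring site, arising from the vertex $z''$. Let $z$ be an endpoint of the edge of $x$, chosen in $\{o,o'\}$ for a bridge, and let $z=x$ for ballast. Put $D=|z-z''|\ge h$. We claim that
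$$c(x,y'')-c(x,y)\ge D^p/(16d).\tag{5}$$

For ballast this is immediate. For the bridge at $o$, we have $y''\ge o$ coordinatewise. Projecting onto $\mathbf 1$ gives $|x-y''|\ge|x-o|+|y''-o|/\sqrt d$, and (5) follows from $|y''-o|\ge D/2$. The other bridge is symmetric.

For a circuit edge with midpoint $\bar x$, the inequality in Lemma A.1(d) also holds for $z''=y_\pm$. It gives $D/2\le|\bar x-z''|\le4D$ and
$$c(\bar x,z'')-c(\bar x,z)\ge(1-2^{-p/2})(D/2)^p\ge D^p/8.$$
The perturbations change this difference by $O(\xi D^p)$, so (5) holds for small $\xi$.

By (4),
$$|G(y'')-G(y)|\le\eta\big(|\lambda(z'')-\lambda(z)|+1\big)\le8\xi^2D^p.$$
For small $\xi$, this and (5) prove the first claim. They also show that the minimum defining $\rho$ is attained at a neighbor.

For atoms outside switches, $c-G$ is the same at all neighbors. In a switch,
$$c(x^1-\alpha w,z^0)=c(x^2+\alpha w,z^2)=c_*,$$
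$$c(x^1-\alpha w,z^1+\tau w)=\bar c+\tfrac{\alpha\tau}2\eta,\qquad c(x^2+\alpha w,z^1+\tau w)=\bar c-\tfrac{\alpha\tau}2\eta.$$
The value of $c-G$ at the middle site minus its value at the outer site is therefore $(\alpha\tau-\sigma)\eta/2$ for the first atom, and the negative of this for the second. Hence all slacks between neighbors are at most $\eta$.

If $t_j=\pm1$, only $\tau=t_j$ occurs. The atoms with $\alpha=\sigma t_j$ then have zero slack at both neighbors, and they carry the fraction $1-\zeta/2$ of the switch's mass. Every switch has mass $4\theta m/N$, so the remaining atoms have mass at most $4\theta m(\zeta+\zeta/2)$. ∎

## Appendix B: Proofs

For $l\ge1$, let $f_l=-\epsilon\log Kv^{l-1}$ and $g_l=-\epsilon\log K^\top u^l$. These formulas define $2\sqrt d$-Lipschitz functions on $[0,1]^d$, and $u^l=\mu e^{f_l/\epsilon}$, $v^l=\nu e^{g_l/\epsilon}$. The plan $P_l=\operatorname{diag}(u^{l+1})K\operatorname{diag}(v^l)$ has first marginal $\mu$. Its second marginal $\nu_l$ satisfies
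$$\tfrac12\|\nu_l-\nu\|_1\le\tfrac12\|P_l-\Pi_l\|_1=V_l,\qquad g_{l+1}-g_l=\epsilon\log(\nu/\nu_l)\ \text{ on }\operatorname{supp}\nu.\tag{6}$$
Similarly, $f_{l+1}-f_l=\epsilon\log(\mu/\mu_l)$ on $\operatorname{supp}\mu$. The dual values $D_l=\langle f_l,\mu\rangle+\langle g_l,\nu\rangle$ and $F_l=\langle f_{l+1},\mu\rangle+\langle g_l,\nu\rangle$ therefore obey
$$F_l-D_l=\epsilon\,\mathrm{KL}(\mu\|\mu_l),\qquad D_{l+1}-F_l=\langle g_{l+1}-g_l,\nu\rangle=\epsilon\,\mathrm{KL}(\nu\|\nu_l).\tag{7}$$

### B.1 The Stopping Rule Detects the Sign

**Lemma B.1.** *On a hard input, $V_l\le\delta$ implies*
$$|g_l(z)-g_l(y_-)-G(z)|\le R/2\qquad\text{for }z\in\{o,y_+\}.$$

*Proof.* Put $W=\epsilon\log v^l-G$ on $Y$ and $\Delta=W(z)-W(y_-)$.

There are plans supported on pairs of neighbors with marginals $\mu$ and $\nu\pm\theta(1_z-1_{y_-})$. For $z=y_+$, send every edge atom to the head of its edge, or send every edge atom to the tail. Flow conservation gives the stated marginals. For $z=o$, do this only on the first bridge, and split every other edge atom equally between head and tail. Ballast stays in place, and mass sent to a middle vertex is divided among its sites in proportion to $\nu$. Let $\pi$ be the plan whose sign agrees with that of $\Delta$.

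Let $\chi$ be $W$ clipped to the interval between $W(y_-)$ and $W(z)$. Draw $x\sim\mu$, and then independently $y'\sim\pi(\cdot|x)$ and $y\sim P_l(\cdot|x)$. Since $\operatorname{osc}\chi=|\Delta|$, (6) gives
$$\mathbb E[\chi(y')-\chi(y)]=\theta|\Delta|+\langle\chi,\nu-\nu_l\rangle\ge(\theta-\delta)|\Delta|=\tfrac\theta2|\Delta|.$$

For an upper bound, put $b=(W(y')-\rho(x,y')-W(y))_+$. Then $\chi(y')-\chi(y)\le\rho(x,y')+b$, and Lemma A.2 gives $\mathbb E\rho(x,y')\le6\zeta\theta R$.

The probability $P_l(y|x)$ is proportional to $e^{(W(y)-\rho(x,y))/\epsilon}$. If $b>0$, then $y\ne y'$ and
$$b\,P_l(y|x)\le b\,\frac{P_l(y|x)}{P_l(y'|x)}=b\,e^{-(b+\rho(x,y))/\epsilon}\le\epsilon\,e^{-\rho(x,y)/\epsilon}.$$
Edge atoms have total mass $2\theta\Lambda$ and at most two neighbors other than $y'$. Ballast atoms have none. By Lemma A.2 and (3),
$$\mathbb E\,b\le\epsilon\big(4\theta\Lambda+|Y|e^{-\gamma/\epsilon}\big)\lesssim\epsilon\theta m.$$
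Hence $|\Delta|\le12\zeta R+C\epsilon m$. Both $z$ and $y_-$ have $\nu$-mass in $[\frac14,1]$, so replacing $\epsilon\log v^l$ by $g_l$ costs at most $\epsilon\log4$. The claim follows from $12\zeta<\frac14$ and (3). ∎

### B.2 A Run That Stops Early Must Start Correctly

**Lemma B.2.** *Run Sinkhorn on a hard input of sign $\sigma$ from any $v^0>0$. If $V_T\le\delta$ and $\epsilon\theta T\le r$, then*
$$|g_1(y_+)-g_1(y_-)-\sigma R|\le R/2+C\epsilon\theta T.$$

*Proof.* The constants in this proof do not depend on $r$. By (3), we may assume that $\theta$ and $\epsilon\log(N/\theta)$ are at most $r$.

Consider three *clusters*: $\{y_-\}$, the box of the circuit, and $\{y_+\}$. They contain all sites and all atoms except the two bridge atoms, whose total mass is $4\theta$. Each cluster $A$ contains one ballast point $y_A$, and $|\mu(A)-\nu(A)|\le2\theta$. Costs within a cluster are at most $r$. Costs between clusters are at least $\Gamma=1/25\ge4r$. Call $l$ *calm* if $\operatorname{osc}_Yg_l\le\Gamma/2$.

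**Step 1: at calm times, the potentials at $y_\pm$ move slowly.** Let $l$ be calm and let $x$ be an atom in a cluster $A$. Comparing with the site $y_A$ gives
$$P_l(Y\setminus A\,|\,x)\le4e^{-(\Gamma/2-r)/\epsilon}\le\theta.$$
Thus $|\nu_l(A)-\mu(A)|\le5\theta$ and $|\nu_l(A)-\nu(A)|\le7\theta$. Since $\nu(y_\pm)\ge\frac14$, (6) yields
$$|g_{l+1}(y_\pm)-g_l(y_\pm)|\le C\epsilon\theta.\tag{8}$$

**Step 2: at calm times, $|F_l|\le Cr$.** Adding a constant to $g_l$ subtracts it from $f_{l+1}$ and preserves $F_l$. We may therefore assume that $0\le g_l\le\Gamma/2$ on $Y$. For an atom $x\in A$, the Lipschitz bound on $g_l$ gives
$$\tfrac14e^{(g_l(y_A)-r)/\epsilon}\le\sum_y\nu(y)e^{(g_l(y)-c(x,y))/\epsilon}\le e^{(g_l(y_A)+Cr)/\epsilon}.$$
So $f_{l+1}(x)=-g_l(y_A)+O(r)$. At the bridge atoms, $|f_{l+1}|\le C$. Summing,
$$F_l=\sum_A(\nu(A)-\mu(A))\,g_l(y_A)+O(r)=O(r).$$

**Step 3: every single step is small.** For any $l\ge1$, calm or not,
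$$\nu_l(y)=\sum_{x\in\operatorname{supp}\mu}\Pi_l(x,y)\frac{\mu(x)}{\mu_l(x)}\ge\frac{\zeta\theta}N\,\nu(y).$$
At ballast points we also have $\nu_l\le4\nu$. By (6), $|g_{l+1}-g_l|\le Cr$ at these three points. Lipschitz continuity extends this bound to $Y$.

**Step 4: backward induction.** Lemma B.1, the bound $R\le r$ and Lipschitz continuity give $\operatorname{osc}_Yg_T\le Cr$. So $T$ is calm if $r$ is small.

Suppose that $k,\dots,T$ are calm. By (8), $|g_T-g_k|\le Cr$ at $y_\pm$. By (7) and Step 2,
$$0\le\langle g_T-g_k,\nu\rangle\le F_T-F_k\le Cr.$$
The box has $\nu$-mass at least $\frac14$, and $g_T-g_k$ oscillates by at most $Cr$ on it. It follows that $|g_T-g_k|\le Cr$ on all of $Y$. If $k\ge2$, Step 3 now gives $\operatorname{osc}_Yg_{k-1}\le Cr$, with $C$ independent of $k$. We fix $r$ so small that this is at most $\Gamma/2$.

Thus $1,\dots,T$ are all calm. Summing (8) and applying Lemma B.1 at time $T$ proves the claim. ∎

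### B.3 The Initializer Cannot Detect the Sign

The vector $v^0$ has entries at all pixels, including those where our two inputs will differ. The following lemma controls their effect on the first iteration. For a nonempty $U\subset\mathcal X_n$ and $a\in\mathbb R^U$, write
$$A[a](x)=-\epsilon\log\sum_{y\in U}e^{(a(y)-c(x,y))/\epsilon}.$$

**Lemma B.3.** *For $0<\omega\le1$ there is a continuous map $E:\mathbb R^U\to\mathbb R^q$, with $q\lesssim\omega^{-d/p}$, such that $E(a)=E(a')$ implies $|A[a]-A[a']|\le\omega$ on $[0,1]^d$.*

*Proof.* For $p=1$, the function $A[a]$ is $1$-Lipschitz, so it suffices to record its values on an $\omega/2$-net.

For $p=2$, the function $\Phi(x)=|x|^2-A[a](x)$ is smooth and convex on $\mathbb R^d$, with gradient in $[0,2]^d$. For each $z$ in a $\sqrt\omega$-net of $[0,3]^d$, let $x_z$ minimize $\Phi+\frac12|\cdot-z|^2$. Record $x_z$ and $\Phi(x_z)$, both of which depend continuously on $a$. They determine the tangent plane at $x_z$, because $\nabla\Phi(x_z)=z-x_z$.

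Given $x\in[0,1]^d$, choose $z$ within $\sqrt\omega$ of $x+\nabla\Phi(x)$. Then
$$0\le\Phi(x)-\Phi(x_z)-\langle\nabla\Phi(x_z),x-x_z\rangle\le\langle\nabla\Phi(x)-\nabla\Phi(x_z),x-x_z\rangle\le\tfrac14|x+\nabla\Phi(x)-z|^2.$$
So the maximum of the recorded planes approximates $\Phi$ to within $\omega/4$. ∎

**Lemma B.4.** *Every initializer with $B$ features has two hard inputs of opposite signs on which it makes the same predictions at $y_-$ and at $y_+$. Their first iterates satisfy $|g_1-g_1'|\le R/4$ on $[0,1]^d$.*

*Proof.* Let $U$ be the set of switch atoms. In the unscaled circuit, their first coordinates are half-integers and those of the circuit's sites are integers. So $\nu^t$ vanishes on $U$. Consequently, the data $(\mu^s(x),\nu^t(x))$ depend only on $s$ for $x\in U$, and only on $t$ for $x\notin U$.

Run the initializer on $(\mu^t,\nu^t)$ and call its output $S_t$. Let $\Psi(t)$ list, for each feature, the partial sum over $U$ and the partial sum over the complement. Append $E(S_t|_U)$, with $\omega=R/8$. Then $\Psi:[-1,1]^N\to\mathbb R^k$ is continuous. Since $\eta\gtrsim(J2^J)^{-p}$,
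$$k\le2B+C(m\eta)^{-d/p}\le2B+C(J^p/m)^{d/p}N\le\zeta N,$$
provided that $C_1$ is large.

We use the following form of the Borsuk–Ulam theorem. On a $(k-1)$-connected space with a continuous involution, every continuous odd map to $\mathbb R^k$ has a zero (Matoušek, 2003, Section 5.3). The $k$-skeleton of the cube is $(k-1)$-connected and invariant under $t\mapsto-t$. It therefore contains a point with $\Psi(t)=\Psi(-t)$. At most $k$ coordinates of this point lie in $(-1,1)$. Hence $(\mu^t,\nu^t)$ and $(\mu^{-t},\nu^t)$ are hard inputs of signs $+1$ and $-1$.

We claim that $(\mu^{-t},\nu^t)$ has the same features as $(\mu^t,\nu^t)$ and $(\mu^{-t},\nu^{-t})$. Suppose this holds for the first $j-1$ features. The partial sum for $a_j$ over $U$ is then the one in $\Psi(-t)$, and the partial sum over the complement is the one in $\Psi(t)$. These lists are equal, which proves the claim by induction.

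The prediction for $(\mu^{-t},\nu^t)$ thus equals $S_t$ outside $U$, in particular at $y_\pm$, and equals $S_{-t}$ on $U$. The two values of $Kv^0$ have a common contribution from outside $U$. By Lemma B.3, their contributions from $U$ differ by a factor of at most $e^{R/(8\epsilon)}$. Hence $|f_1-f_1'|\le R/8$.

Finally, $\mu^t$ and $\mu^{-t}$ agree entrywise up to a factor $2/\zeta$. Therefore $|g_1-g_1'|\le R/8+\epsilon\log(2/\zeta)\le R/4$, by (3). ∎

### B.4 Proofs of the Lower Bounds

**Proof of Theorem 2.** Let $T,T'$ be the stopping times on the inputs of Lemma B.4. If either exceeds $r/(\epsilon\theta)$, it also exceeds $R/(\epsilon\theta)$. Otherwise, Lemma B.2 gives
$$g_1(y_+)-g_1(y_-)\ge\tfrac R2-C\epsilon\theta T,\qquad g_1'(y_+)-g_1'(y_-)\le-\tfrac R2+C\epsilon\theta T'.$$
By Lemma B.4, the two left-hand sides differ by at most $R/2$. In both cases, $\max\{T,T'\}\gtrsim R/(\epsilon\delta)$, and (2) gives the stated bound.

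Each $V_l$ is a continuous function of the input, because $S$ is continuous and $K$ is positive. The finitely many strict inequalities $V_l>\delta$ that establish the bound thus persist when both measures are mixed with a little uniform mass. This makes them strictly positive. ∎

**Proof of Theorem 5.** Take $\delta$ to be a small constant multiple of $B^{-p/d}$. Then (H) holds if $\kappa$ is small, and (2) gives $R\gtrsim\log^{-p}B$. Consider the inputs of Lemma B.4, and let $l\to\infty$ in Lemma B.1. Since $\nu(y_+)=\nu(y_-)$, the optimal difference $g(y_+)-g(y_-)$ is at least $R/2$ for one input and at most $-R/2$ for the other. The predicted difference is the same for both, so it is wrong by at least $R/2$ for one of them. As $\nu(y_\pm)\ge\frac14$, the error in the theorem is at least $R/8$. ∎

### B.5 The Matching Upper Bound

For $S\in\mathbb R^{\mathcal X_n}$, let $S^c(x)=\min_{y\in\mathcal X_n}[c(x,y)-S(y)]$. Let $\mathcal F$ be the set of all these functions.

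**Lemma B.5.** *Let $p=1$ or $d=2$. There are at most $B/2$ features of a single measure, of the form in Definition 1, such that any $\mu,\mu'$ with equal features satisfy*
$$\sup_{f\in\mathcal F}|\langle f,\mu-\mu'\rangle|\le\eta_B:=CB^{-p/d}\log^{2p-2}B.$$

*Proof.* For bounded $B$ the claim is trivial. For $p=1$, record the masses of $\asymp B$ congruent subcubes and use that $f$ is $1$-Lipschitz.

Let $p=d=2$. We first record $\langle|x|^2,\mu\rangle$. It remains to handle the functions $\Phi=|x|^2-f$, which are convex and $O(1)$-Lipschitz.

Consider the half-open dyadic squares of levels $0,\dots,k$, where $k\ge1$. Call $Q$ *heavy* if its weight $w_Q=(\mu(Q)-2^{-k})_+$ is positive. Write $\hat Q$ for the parent of $Q$. For $j=1,\dots,k$, the vector
$$M_j=\Big(w_{\hat Q}\sum_{x\in Q}(1,x)\,\mu(x)\Big)_{Q\text{ of level }j}$$
has at most $12\cdot2^k$ nonzero entries. Record its image under a Vandermonde matrix with $24\cdot2^k$ rows and distinct nodes, which is injective on such vectors.

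These features have the required form. By induction, those up to level $j$ determine the weights of level $j$: the mass of each child of a heavy square is known, and all other squares have weight zero. Both the weights and the features are continuous on the compact simplex. The weights are therefore continuous functions of the features on their range, and they extend continuously to all arguments by Tietze's theorem.

Call a child of a heavy square a *leaf* if it is not heavy or has level $k$. The leaves partition $[0,1)^2$. Measures with equal features have the same leaves, and the same mass and first moment on each leaf.

Let $E_Q$ be the sum of $\Phi$ over the corners of $Q$ minus four times its value at the center. After subtracting a supporting plane at the center, $\Phi$ lies in $[0,E_Q]$ on $Q$. So a leaf contributes at most $\mu(Q)E_Q$ to $|\langle\Phi,\mu-\mu'\rangle|$.

At level $j$, we have $E_Q\lesssim2^{-j}$. We also have $\sum_QE_Q\lesssim1$. Indeed, $E_Q$ is the sum of the second differences along the two diagonals of $Q$. By convexity and the Lipschitz bound, these sum to $O(2^{-j})$ along each of the $O(2^j)$ diagonal lines.

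Thus the leaves of level $k$ contribute $O(2^{-k})$, and so do the leaves of each earlier level, whose masses are at most $2^{-k}$. The total error is $O(k2^{-k})$, and we used $24k2^k+1$ features. Taking $2^k\asymp B/\log B$ finishes the proof. ∎

**Proof of Theorem 3.** We first recall the arguments of Altschuler et al. (2017) and Dvurechensky et al. (2018). Let $\Delta_l=\mathrm{OT}_\epsilon-D_l\ge0$, and let $f^*$ be the optimal first potential for (1). Concavity of the dual objective, the Lipschitz bounds, (7) and Pinsker's inequality give
$$\Delta_l\le\langle f^*-f_l,\mu-\mu_l\rangle\le CV_l,\qquad\Delta_{l+1}\le\Delta_l-2\epsilon V_l^2.$$
Hence, for every $l\ge1$,
$$\Delta_l\lesssim\frac1{\epsilon l},\qquad T_S\le l+\frac{\Delta_l}{2\epsilon\delta^2}.\tag{9}$$
Taking $l=\lceil1/(\epsilon\delta)\rceil$ shows that $T_S\lesssim1/(\epsilon\delta)$, for every initialization and in every dimension.

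For the second bound, compute the features of Lemma B.5 for both measures. The function $H_{\mu,\nu}(S)=\langle S^c,\mu\rangle+\langle S,\nu\rangle$ is concave in $S$. By Kantorovich duality, its maximum is the unregularized cost $\mathrm{OT}_0(\mu,\nu)$ and is attained in $\mathcal F$.

Such a maximizer is $4\eta_B$-optimal for every input with the same features. By compactness, it is $5\eta_B$-optimal for every input with sufficiently close features. Combine finitely many of these maximizers by a partition of unity on the range of the features, and extend by Tietze's theorem. This gives an initializer with $B$ features whose output $S$ is always $2\sqrt d$-Lipschitz and satisfies $H_{\mu,\nu}(S)\ge\mathrm{OT}_0-5\eta_B$.

Put $\epsilon'=\epsilon\log(1/\epsilon)$. At least a fraction $\epsilon^d$ of the grid lies within distance $\sqrt d\,\epsilon$ of the minimizer defining $S^c(x)$. Consequently,
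$$S^c\le f_1+\epsilon d\log n\le S^c+C\epsilon'.$$
Since $g_1(y)\ge\min_x[c(x,y)-f_1(x)]$, we also have $g_1-\epsilon d\log n\ge S-C\epsilon'$. Thus $D_1\ge\mathrm{OT}_0-5\eta_B-C\epsilon'$.

For Lipschitz costs on the unit cube and $\epsilon\le\frac12$, one has $\mathrm{OT}_\epsilon\le\mathrm{OT}_0+C\epsilon'$ uniformly in the marginals (Genevay et al., 2019, Theorem 1). So $\Delta_1\lesssim\eta_B+\epsilon'$, and (9) with $l=1$ completes the proof. ∎

**Proof of Corollary 4.** Condition (H) for $B$ implies (H) for $B=2$. Theorem 2 with $B=2$ and the bound following (9) give $\sup_{\mu,\nu}T_0\asymp1/(\epsilon\delta)$. Condition (H) also implies $\epsilon\log(1/\epsilon)\lesssim B^{-p/d}$. The two claims now follow from Theorems 2 and 3. ∎
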